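# A Short Proof That the Shape Vector Maximizes Skewness and Kurtosis under the Skew-t Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The skew-t distribution is a common model for multivariate data with asymmetry and heavy tails. Arevalillo and Navarro showed that, when it has more than four degrees of freedom and a non-null shape vector, projecting onto that vector maximizes both skewness and kurtosis. This paper gives a short, self-contained proof of their theorem. For a projection of unit variance, both indices turn out to be polynomials with positive coefficients in the squared distance from its mean to its location parameter. The Cauchy–Schwarz inequality then solves the two problems together and shows that the solution is unique up to sign. No index is differentiated and no matrix is inverted.

**Keywords:** skewness; kurtosis; skew-t distribution; projection pursuit; shape vector

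## 1. Introduction

Means and covariances give an incomplete summary of asymmetric or heavy-tailed data, such as gene expression measures. Projection pursuit (PP) looks instead for the linear combinations that depart most from normality [1], with skewness and kurtosis as two classical indices [2]. Under a parametric model, it is natural to ask which parameter the optimal direction represents.

For skew-normal (SN) vectors, both indices select the shape vector [3]. The skewness problem was later studied for the skew-t (ST) distribution [4] and for scale mixtures of SN vectors under a moment condition [5]. It has also been related to eigenvector problems [6,7], and an expression for the maximal skewness of skew-elliptical vectors appears in [8]. Arevalillo and Navarro [9] proved that the shape vector maximizes both indices for ST vectors with more than four degrees of freedom. Their proof relies on [4,5] for skewness and differentiates a rational function for kurtosis; we know of no other proof of the kurtosis part. A similar reduction to one variable has recently been used for normal variance-mean mixtures, with monotonicity taken as a hypothesis [10].

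This paper proves the theorem of [9] under the same assumptions, writing the indices in a form that makes their monotonicity evident. Section 2 recalls the model and the example behind the argument. Section 3 states the theorem and compares the proof, given in Appendix A, with the earlier ones. Section 4 closes with a limit on possible generalizations.

## 2. Background and Motivation

### *2.1. The Skew-Normal and Skew-t Models*

Let $\boldsymbol\Omega$ be a positive definite $p\times p$ matrix and let $\boldsymbol\xi,\boldsymbol\eta\in\mathbb R^p$. Take an SN vector $\boldsymbol Z$ with density $2\phi_p(\boldsymbol z;\boldsymbol\Omega)\Phi(\boldsymbol\eta^\top\boldsymbol z)$, where $\phi_p(\cdot;\boldsymbol\Omega)$ is the $N_p(\boldsymbol 0,\boldsymbol\Omega)$ density and $\Phi$ is the standard normal distribution function. Let $S=V^{-1/2}$, with $V\sim\chi^2_\nu/\nu$ independent of $\boldsymbol Z$. The law of
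$$\boldsymbol X=\boldsymbol\xi+S\boldsymbol Z$$
is denoted by $ST_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\eta,\nu)$ [11]. This is the model of [9], with the marginal scales absorbed into $\boldsymbol Z$.

Only two standard facts about it are needed [12]. The first is the moment generating function
$$E\big(e^{\boldsymbol u^\top\boldsymbol Z}\big)=2e^{\boldsymbol u^\top\boldsymbol\Omega\boldsymbol u/2}\,\Phi(\boldsymbol u^\top\boldsymbol\delta),\qquad \boldsymbol\delta=\frac{\boldsymbol\Omega\boldsymbol\eta}{\sqrt{1+\boldsymbol\eta^\top\boldsymbol\Omega\boldsymbol\eta}}.\tag{1}$$
Indeed, completing the square gives $2e^{\boldsymbol u^\top\boldsymbol\Omega\boldsymbol u/2}P(N\le\boldsymbol\eta^\top\boldsymbol G)$, with $N\sim N(0,1)$ and $\boldsymbol G\sim N_p(\boldsymbol\Omega\boldsymbol u,\boldsymbol\Omega)$ independent.

The second concerns the moments $s_k=E(S^k)=(\nu/2)^{k/2}\,\Gamma(\frac{\nu-k}{2})/\Gamma(\frac\nu2)$. Since $\Gamma(x+1)=x\Gamma(x)$, they satisfy
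$$s_k=\frac{\nu}{\nu-k}\,s_{k-2},\qquad k<\nu.\tag{2}$$

### *2.2. Motivating Example*

Consider a scalar SN variable with location zero, variance one and mean $m$. Its standardized third moment and its excess kurtosis have the classical expressions [12]
$$\frac{4-\pi}{2}\,m^3\qquad\text{and}\qquad 2(\pi-3)\,m^4.\tag{3}$$
Because $3<\pi<4$, maximizing either one in absolute value amounts to maximizing $|m|$. We borrow this choice of variable and show that it works equally well for the ST model.

## 3. Projection Pursuit by Skewness and Kurtosis

Let $\nu>4$. The covariance matrix $\boldsymbol\Sigma$ of $\boldsymbol X$ is positive definite, since $\boldsymbol X$ has a density. Both indices are invariant under location and scale, so it suffices to consider directions in $\mathbb S_p^*=\{\boldsymbol d\in\mathbb R^p:\boldsymbol d^\top\boldsymbol\Sigma\boldsymbol d=1\}$.

### *3.1. Skewness Maximization*

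As in [9], the skewness of a variable $Y$ with standard deviation $\sigma$ is the squared standardized third moment, $\gamma_1(Y)=\{E[(Y-EY)^3]\}^2/\sigma^6$. The first problem is
$$\max_{\boldsymbol d\in\mathbb S_p^*}\gamma_1(\boldsymbol d^\top\boldsymbol X).\tag{4}$$

### *3.2. Kurtosis Maximization*

With the excess kurtosis $\gamma_2(Y)=E[(Y-EY)^4]/\sigma^4-3$, the second problem is
$$\max_{\boldsymbol d\in\mathbb S_p^*}\gamma_2(\boldsymbol d^\top\boldsymbol X).\tag{5}$$

The following statement is Theorem 1 of [9], together with uniqueness and the formulas that explain it.

**Theorem 1.** *Suppose that $\boldsymbol X\sim ST_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\eta,\nu)$, with $\nu>4$ and $\boldsymbol\eta\ne\boldsymbol 0$. Then each of the problems (4) and (5) has exactly the solutions $\pm\boldsymbol\lambda$, where*
$$\boldsymbol\lambda=\boldsymbol\eta\big/\sqrt{\boldsymbol\eta^\top\boldsymbol\Sigma\boldsymbol\eta}.$$
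*Moreover, there are constants $A,B>0$, depending only on $\nu$, such that for every $\boldsymbol d\in\mathbb S_p^*$ and $m=\boldsymbol d^\top(E\boldsymbol X-\boldsymbol\xi)$,*
$$\gamma_1(\boldsymbol d^\top\boldsymbol X)=\left(\frac{3m+Am^3}{\nu-3}\right)^2,\qquad \gamma_2(\boldsymbol d^\top\boldsymbol X)=\frac{1}{\nu-3}\left(6+\frac{6(1+m^2)^2}{\nu-4}+Bm^4\right).\tag{6}$$

**Proof of Theorem 1.** The argument is given in full in Appendix A. □

The condition $\boldsymbol\eta\neq\boldsymbol 0$ is implicit in [9], since $\boldsymbol\lambda$ is undefined without it. When $\boldsymbol\eta=\boldsymbol 0$, the derivation of (6) still applies with $m=0$, and all directions are equivalent.

### *3.3. Comparison with Earlier Proofs*

The reduction to one scalar and its maximization by Cauchy–Schwarz come from [5,9]. Formulas for the two indices in terms of the usual shape parameter are also known [11,13]. The contribution here is the form (6) and the positivity of its coefficients, which remove three parts of the earlier argument.

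- **Skewness.** The proof in [5] (see its preprint version) differentiates the index and treats two cases under the condition $\frac4\pi s_1^2\ge s_2$. That condition is checked for the ST model through a lemma from [4]. Here this is replaced by $A>0$.
- **Kurtosis.** The proof in [9] finds the law of each projection, quotes its kurtosis, differentiates the resulting rational function, and determines the signs of two combinations of moments of $S$. Here the derivative and its analysis are replaced by $B>0$.
- **The direction.** The earlier proofs identify it by whitening and by inverting $\boldsymbol\Sigma$ with the Sherman–Morrison formula. Here it suffices to compute $\boldsymbol\Sigma\boldsymbol\eta$.

The signs of $A$ and $B$ both come from the one-line estimate (A4). That estimate is a weak form of Wendel's gamma function inequality [14], and it is proved directly below.

## 4. Concluding Remarks

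For an ST vector with $\nu>4$, the skewness and kurtosis of a unit-variance projection increase with the distance from its mean to its location. This accounts for their common maximizer.

Some information about the mixing variable is indispensable, because the kurtosis statement fails for general scale mixtures, an extension raised in [9]. If $S$ is uniform on $(0,1)$, inserting $s_k=1/(k+1)$ in (A1) and centering gives
$$\gamma_2=\tfrac{12}{5}-\tfrac65m^2+\left(4\pi-\tfrac{48}{5}\right)m^4 .$$
Fix $\boldsymbol\Omega$ and $p\ge2$, and let $\boldsymbol\eta\neq\boldsymbol 0$ be sufficiently small. Then $m$ is small and nonzero at $\boldsymbol\lambda$, so the kurtosis there is below the value $12/5$ attained by the directions orthogonal to $\boldsymbol\delta$.

## Appendix A

### *Appendix A.1. Moments of a Projection*

Fix $\boldsymbol d\in\mathbb S_p^*$ and put $Y=\boldsymbol d^\top(\boldsymbol X-\boldsymbol\xi)$, $w=\boldsymbol d^\top\boldsymbol\Omega\boldsymbol d$, $t=\boldsymbol d^\top\boldsymbol\delta$ and $b=\sqrt{2/\pi}$. By (1), the moment generating function of $\boldsymbol d^\top\boldsymbol Z$ is
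$$e^{wu^2/2}\left(1+btu-\tfrac16bt^3u^3+O(u^5)\right).$$
Reading off the coefficients and using the independence of $S$, we obtain
$$E(Y)=s_1bt,\qquad E(Y^2)=s_2w,\qquad E(Y^3)=s_3bt(3w-t^2),\qquad E(Y^4)=3s_4w^2.\tag{A1}$$

Now $E(Y)=m$, and $Y$ has unit variance, so $q:=E(Y^2)=1+m^2$. Set $K=\pi\nu/(2s_1^2)$. As $s_2=\nu/(\nu-2)$, the first two identities in (A1) give $\nu t^2=Km^2$ and $\nu w=(\nu-2)q$. By (2), the last two become
$$E(Y^3)=\frac{3(\nu-2)mq-Km^3}{\nu-3},\qquad E(Y^4)=\frac{3(\nu-2)q^2}{\nu-4}.\tag{A2}$$

### *Appendix A.2. Skewness and Kurtosis*

Define
$$A=2\nu-3-K,\qquad B=4K-6(\nu-2).\tag{A3}$$
For the skewness, $E[(Y-m)^3]=E(Y^3)-3m-m^3$, and (A2) gives
$$(\nu-3)\,E[(Y-m)^3]=3m+Am^3.$$
For the kurtosis, $\gamma_2(Y)=E(Y^4)-4mE(Y^3)+3q^2-6$. Using (A2) and then $2m^2q=q^2+m^4-1$, we get
$$\begin{aligned}(\nu-3)\,\gamma_2(Y)&=\frac{6(\nu-3)^2}{\nu-4}\,q^2-12(\nu-2)m^2q+4Km^4-6(\nu-3)\\&=6+\frac{6q^2}{\nu-4}+Bm^4.\end{aligned}$$
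This establishes the formulas (6).

To find the signs of $A$ and $B$, note that the Cauchy–Schwarz inequality gives $s_1s_{-1}\ge1$ and $s_1^2\le s_2$. Hence, by (2),
$$\frac{\nu}{\nu-1}=\frac{s_1}{s_{-1}}\le s_1^2\le s_2=\frac{\nu}{\nu-2}.\tag{A4}$$
Since $3<\pi<10/3$ and $\nu>4$, it follows that
$$\tfrac32(\nu-2)<K<\tfrac53(\nu-1)<2\nu-3.$$
Thus $A,B>0$, and both indices in (6) are strictly increasing in $|m|$.

### *Appendix A.3. The Optimal Direction*

By the first two identities in (A1), the vector $\boldsymbol\mu=E\boldsymbol X-\boldsymbol\xi=s_1b\,\boldsymbol\delta$ is a nonzero multiple of $\boldsymbol\Omega\boldsymbol\eta$, and $\boldsymbol\Sigma=s_2\boldsymbol\Omega-\boldsymbol\mu\boldsymbol\mu^\top$. Therefore
$$\boldsymbol\Sigma\boldsymbol\eta=s_2\boldsymbol\Omega\boldsymbol\eta-(\boldsymbol\mu^\top\boldsymbol\eta)\boldsymbol\mu$$
is a multiple of $\boldsymbol\mu$, and it is nonzero because $\boldsymbol\Sigma$ is positive definite. So $m=\boldsymbol d^\top\boldsymbol\mu$ is a fixed nonzero multiple of $\boldsymbol d^\top\boldsymbol\Sigma\boldsymbol\lambda$.

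By the Cauchy–Schwarz inequality, $|\boldsymbol d^\top\boldsymbol\Sigma\boldsymbol\lambda|\le1$ on $\mathbb S_p^*$, with equality exactly when $\boldsymbol d=\pm\boldsymbol\lambda$. These two vectors are thus the only maximizers of $|m|$, and hence of $\gamma_1$ and $\gamma_2$. □
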